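# 目标缩放对二次向量优化中PRP型与混合共轭梯度法的影响

Claude

*Autonomous unpublished manuscript*

**摘要:** 考虑极小点仿射无关、Hessian矩阵成比例的强凸二次目标, 其条件数不超过 $\kappa$, 比例系数之比不超过 $1+\varepsilon\le2$。设线搜索精确, 初始点靠近有效解集的相对内点, 且 $\kappa\ge4$, $\tau\le1/\kappa$。本文证明非负PRP方法达到相对精度 $\tau$ 的最坏情形迭代次数为 $\Theta((\sqrt\kappa+\kappa\sqrt\varepsilon)\ln(1/\tau))$。对固定的 $\varepsilon>0$ 和充分大的 $\kappa$, 一类截断型混合方法的最坏情形阶均为 $\kappa\ln(1/\tau)$。

**关键词:** 向量优化; 混合共轭梯度方法; 目标缩放; 复杂度下界

## The Cost of Rescaling Objectives in PRP-Type and Hybrid Conjugate Gradient Methods for Quadratic Vector Optimization

**Abstract:** Multiplying the objectives of a vector optimization problem by positive constants leaves its efficient solutions unchanged. We determine what this operation can cost the nonnegative Polak-Ribière-Polyak (PRP+) method. The objectives are strongly convex quadratics with affinely independent minimizers. Their Hessians are multiples of one matrix of condition number at most $\kappa$, and the multiples differ by a factor of at most $1+\varepsilon\le2$. The line search is exact, and the method starts near a relative interior point of the efficient set. For $\kappa\ge4$ and $\tau\le1/\kappa$, the worst-case number of iterations needed to reduce the norm of the steepest descent direction by the factor $\tau$ is $\Theta((\sqrt\kappa+\kappa\sqrt\varepsilon)\ln(1/\tau))$. Thus the classical order $\sqrt\kappa$ survives if and only if $\varepsilon=O(1/\kappa)$. In the same setting, for fixed $\varepsilon>0$ and large $\kappa$, every continuous hybrid of the Fletcher-Reeves and PRP parameters that lies between $0$ and the PRP+ parameter has the order $\kappa\ln(1/\tau)$ of steepest descent. This covers the methods Nhyb1, Nhyb2 and MVPRP+ of Luo and Peng for all values of their parameters.

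**Key words:** Vector optimization; Hybrid conjugate gradient; Scaling of objectives; Complexity lower bound

## 0 Introduction

Nonlinear conjugate gradient (CG) methods minimize a smooth function $f$ by the iteration

$$x^{k+1}=x^k+\alpha_kd^k,\qquad d^0=v^0,\qquad d^k=v^k+\beta_kd^{k-1}\quad(k\ge1),\tag{0.1}$$

where $v^k=-\nabla f(x^k)$. Classical choices of $\beta_k$ are the Fletcher-Reeves (FR) parameter [1] and the Polak-Ribière-Polyak (PRP) parameter [2]. To obtain global convergence, the latter is often truncated at zero [3] or combined with the former [4]. On a strongly convex quadratic with exact line search, all these methods reduce to linear CG [5]. They then terminate finitely, and their iteration bound grows like the square root of the condition number $\kappa$.

This behavior is known to be fragile. Crowder and Wolfe [6] and Powell [7] showed that a nonstandard first direction can replace termination by linear convergence. Das Gupta et al. [8] computed nonquadratic examples on which a few steps of FR or PRP do no better than steepest descent.

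In vector optimization, $v^k=v(x^k)$ is the steepest descent direction of Fliege and Svaiter [9]. Lucambio Pérez and Prudente [10] extended CG methods to this setting, with

$$\beta_k^{FR}=\frac{\|v^k\|^2}{\|v^{k-1}\|^2},\qquad \beta_k^{PRP}=\frac{\|v^k\|^2+\psi(x^{k-1},v^k)}{\|v^{k-1}\|^2},$$

where $\psi$ and $v$ are recalled in Section 1. A Liu-Storey method [11] and hybrid methods [12] followed. Luo and Peng [13] introduced three modified parameters, called MVFR, MVCD and MVPRP, and combined them into the hybrid methods Nhyb1 and Nhyb2. The convergence theorems in these papers assert that $\liminf\|v^k\|=0$. Recently, the descent and convergence questions for the unmodified FR and Dai-Yuan methods were settled in [14].

Much less is known about speed. Vector steepest descent converges linearly on strongly convex problems [15], and a large imbalance between the objectives slows it down [16]. For CG methods, even the extension of conjugacy to several quadratic objectives is described as open in [17]. Meanwhile, the experiments in [11, 13] multiply each given objective $\tilde F_i$ by

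$$1/\max\{1,\|\nabla\tilde F_i(x^0)\|_\infty\},\tag{0.2}$$

which preserves the critical points. Two questions arise. Can a better choice of parameters, or of hybrid, add a $\sqrt\kappa$ bound to the results of [13]? Is rescaling harmless for such a bound?

We answer both questions negatively in a very favorable setting. The objectives are quadratics with proportional Hessians, so conjugacy is unambiguous. The factors of proportionality differ by at most $1+\varepsilon\le2$. The line search is exact, the first direction is the standard one, and the starting point is close to a relative interior point of the efficient set. Let $\kappa\ge4$ and let $\tau\le1/\kappa$ be the required relative accuracy.

1. The worst-case iteration count of PRP+ is $\Theta((\sqrt\kappa+\kappa\sqrt\varepsilon)\ln(1/\tau))$, with absolute constants (Theorem 3.1).
2. If $\varepsilon^2\kappa\ge5000$, every continuous FR/PRP hybrid between $0$ and PRP+ has a worst-case count between $\varepsilon^2\kappa\ln(1/\tau)/500$ and $8\kappa\ln(1/\tau)$ (Theorem 3.2).
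3. For $\kappa\ge1200$, there is a problem in 11 variables that PRP+ solves in at most 10 iterations, but on which it needs at least $\kappa\ln(1/\tau)/400$ iterations after the scaling (0.2) (Corollary 3.1).

Imbalance in the usual sense does not explain this effect, because the ratio of the largest to the smallest curvature among all objectives is at most $2\kappa$. To our knowledge, these are the first matching upper and lower bounds for a vector CG method in terms of $\kappa$ and the scaling.

Our examples are cycles of the type that Akaike [18] and Forsythe [19] studied for steepest descent and periodically restarted CG. Here no restart is imposed, so the method has to produce its own. Recovering a matrix from prescribed CG coefficients through orthogonal polynomials goes back to [5]. Our upper bound replaces an error identity of linear CG, which also underlies the potential function of Karimi and Vavasis [20], by two inequalities that survive the loss of orthogonality.

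Section 1 describes the iteration near the efficient set. Section 2 constructs two cycles, Section 3 proves the complexity bounds, and Section 4 concludes.

## 1 Preliminaries

Let $F=(F_1,\dots,F_m):\mathbb R^n\to\mathbb R^m$, with ordering cone $\mathbb R^m_+$. Define

$$\psi(x,d)=\max_i\langle\nabla F_i(x),d\rangle,\qquad v(x)=\arg\min_d\{\psi(x,d)+\tfrac12\|d\|^2\}.$$

By duality, $-v(x)$ is the element of least norm in the convex hull of the gradients [9]. Hence

$$\psi(x,v(x))=-\|v(x)\|^2,\qquad\langle v(x),d\rangle\ge-\psi(x,d).\tag{1.1}$$

A point $x$ is critical iff $v(x)=0$. Throughout, $\kappa\ge4$ and $0\le\varepsilon\le1$.

**Definition 1.1.** The class $\mathcal Q(\kappa,\varepsilon)$ consists of all problems, with arbitrary $m$ and $n$, of the form

$$F_i(x)=\frac{\gamma_i}2\langle x-c_i,H(x-c_i)\rangle,\qquad i=1,\dots,m.$$

Here $H$ is symmetric positive definite with $\operatorname{cond}H\le\kappa$, the points $c_i$ are affinely independent, and $0<\max_i\gamma_i\le(1+\varepsilon)\min_i\gamma_i$. The critical set, which is also the efficient set, is $\operatorname{conv}\{c_1,\dots,c_m\}$. Its relative interior points are called *regular*.

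**Definition 1.2.** A *truncated rule* is a continuous function $\Phi:(0,\infty)\times\mathbb R\to\mathbb R$ with $0\le\Phi(s,t)\le\max\{t,0\}$. The associated method is (0.1) with $\beta_k=\Phi(\beta_k^{FR},\beta_k^{PRP})$ and the exact line search $\psi(x^k+\alpha_kd^k,d^k)=0$. The rule $\Phi(s,t)=\max\{t,0\}$ gives PRP+, and $\Phi=0$ gives steepest descent.

The method stops if $v^k=0$, and we then set all later $v^j$ to zero. Otherwise, sublinearity of $\psi(x^k,\cdot)$ gives $\psi(x^k,d^k)\le-\|v^k\|^2<0$, so the exact step exists and is unique.

**Definition 1.3.** For $0<\tau<1$, the *local complexity* of $\Phi$ is

$$N_\Phi(\kappa,\varepsilon,\tau)=\sup_{F,\,x^*}\ \limsup_{x^0\to x^*}\ \inf\{k:\|v^k\|\le\tau\|v^0\|\},$$

where $F$ ranges over $\mathcal Q(\kappa,\varepsilon)$ and $x^*$ over its regular points.

Fix a regular point $x^*=\sum_i\omega_ic_i$, with $\omega_i>0$ and $\sum_i\omega_i=1$. Set

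$$\bar\gamma=\Big(\sum_i\frac{\omega_i}{\gamma_i}\Big)^{-1},\qquad A=\bar\gamma H,\qquad\theta=\frac{\bar\gamma}{\max_i\gamma_i},\qquad\delta=1-\theta .$$

Then $\theta\ge1/2$ and $0\le\delta\le\varepsilon$. Moreover, $\delta=0$ iff all $\gamma_i$ are equal. Let $\Pi(x)$ be the orthogonal projector onto the orthogonal complement of the differences $\nabla F_i(x)-\nabla F_j(x)$, and put $\Pi=\Pi(x^*)$.

**Lemma 1.1.** *On some ball $U$ around $x^*$, the map $\Pi(\cdot)$ is smooth and*

$$v(x)=-\Pi(x)A(x-x^*),\qquad\langle\nabla F_i(x),v(x)\rangle=-\|v(x)\|^2\quad\text{for all }i.$$

*If $\delta=0$, then $\Pi(\cdot)$ is constant.*

*Proof.* The positive numbers $\bar\gamma\omega_i/\gamma_i$ sum to one, and $\sum_i(\bar\gamma\omega_i/\gamma_i)\nabla F_i(x)=A(x-x^*)$. Since the $c_i$ are affinely independent, this gives the only linear relation among the $\nabla F_i(x^*)$, up to a factor. Hence these gradients are affinely independent, and $0$ is in the relative interior of their convex hull.

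For $x$ near $x^*$, the projection of $0$ onto the affine hull of the gradients is therefore smooth in $x$ and lies in their convex hull. So it equals $-v(x)$. It is also the image under $\Pi(x)$ of every point of the affine hull, which gives both formulas. If $\delta=0$, the differences of the gradients are constant. $\square$

From now on, write

$$a_k=\|v^k\|^2,\qquad Q_k=\langle d^k,Ad^k\rangle,\qquad b_{k+1}=-\langle v^{k+1},Ad^k\rangle/Q_k .$$

**Lemma 1.2.** *As long as the iterates are noncritical and stay in $U$,*

$$\psi(x^k,d^k)=-a_k,\qquad\alpha_k=\theta a_k/Q_k,\qquad\beta_{k+1}=\Phi(a_{k+1}/a_k,\,b_{k+1}).\tag{1.2}$$

*Proof.* Let $\gamma_j=\max_i\gamma_i$. We show by induction that $\langle\nabla F_i(x^k),d^k\rangle\le-a_k$ for all $i$, with equality for $i=j$. For $k=0$, this is Lemma 1.1.

If it holds for $k$, then $F_j$ has both the largest slope and the largest curvature along $d^k$. Thus $\psi(x^k+\alpha d^k,d^k)=-a_k+\alpha Q_k/\theta$ for $\alpha\ge0$, which gives $\alpha_k$. At $x^{k+1}$, all slopes along $d^k$ are nonpositive and that of $F_j$ is zero. Lemma 1.1 and $\beta_{k+1}\ge0$ now give the assertion for $k+1$.

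Finally, $\nabla F_i(x^k)=\nabla F_i(x^{k+1})-\alpha_k\gamma_iHd^k$ and Lemma 1.1 give $\beta^{PRP}_{k+1}=\max_i\{\gamma_ib_{k+1}/\gamma_j\}$. This equals $b_{k+1}$ if $b_{k+1}\ge0$. Otherwise both numbers are negative, and $\Phi$ vanishes at both. $\square$

**Remark 1.1.** Substituting $\psi(x^k,d^{k-1})=0$ and $\psi(x^{k-1},d^{k-1})=-a_{k-1}$ in [13, (2.1)–(2.3)] gives

$$\beta_k^{MVFR}=\beta_k^{MVCD}=\frac{t_1}{1+t_2}\beta_k^{FR},\qquad\beta_k^{MVPRP}=\frac1{1+u}\beta_k^{PRP}.$$

Thus, in $U$ and with exact steps, Nhyb1 and Nhyb2 both follow the truncated rule

$$\Phi(s,t)=\max\Big\{0,\min\Big\{\frac{t_1s}{1+t_2},\frac t{1+u}\Big\}\Big\}$$

for all $t_1,t_2,u>0$, and MVPRP+ follows $\max\{0,t/(1+u)\}$. Likewise, the nonnegative Hestenes-Stiefel and Liu-Storey methods [10, 11] coincide with PRP+.

For quadratics, the trapezoidal rule gives $F_i(x^{k+1})\le F_i(x^k)+\frac12\alpha_k\psi(x^k,d^k)$. Hence exact steps satisfy the strong Wolfe conditions of [13] whenever the sufficient decrease constant is at most $1/2$.

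## 2 Two restart cycles for vector conjugate gradient methods

Lemma 1.2 suggests the following shortened form of linear CG. Given a symmetric positive definite matrix $\Lambda$, a number $\theta=1-\delta$ and $p^0=r^0\ne0$, let

$$\begin{aligned}\alpha_k&=\frac{\theta\|r^k\|^2}{\langle p^k,\Lambda p^k\rangle},&r^{k+1}&=r^k-\alpha_k\Lambda p^k,\\ b_{k+1}&=-\frac{\langle r^{k+1},\Lambda p^k\rangle}{\langle p^k,\Lambda p^k\rangle},&p^{k+1}&=r^{k+1}+\Phi\Big(\frac{\|r^{k+1}\|^2}{\|r^k\|^2},b_{k+1}\Big)p^k.\end{aligned}\tag{2.1}$$

For PRP+, either $p^k=r^k$ or $\langle p^k,\Lambda p^{k-1}\rangle=0$. In both cases $\langle r^k,\Lambda p^k\rangle=\langle p^k,\Lambda p^k\rangle$, so $\langle r^{k+1},r^k\rangle=\delta\|r^k\|^2$. Also $\langle r^{k+1},r^{k+1}-r^k\rangle=\theta b_{k+1}\|r^k\|^2$. Adding these identities gives

$$\|r^{k+1}\|^2=(\delta+\theta b_{k+1})\|r^k\|^2\qquad\text{for PRP+}.\tag{2.2}$$

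The first lemma transfers lower bounds from (2.1) to problems with two objectives.

**Lemma 2.1.** *Let $\operatorname{cond}\Lambda\le\kappa$, $0\le\delta\le\varepsilon/4$ and $0<\varrho<1$, and put $K=\ln(1/\tau)/\ln(1/\varrho)$. Suppose that (2.1) satisfies $\|r^k\|\ge\varrho^k\|r^0\|$ for all $k<K$. Then $N_\Phi(\kappa,\varepsilon,\tau)\ge K$. The bound is realized with two objectives and one more variable than the order of $\Lambda$, on a problem obtained by applying (0.2) to two quadratics with equal Hessians.*

*Proof.* Let $\lambda$ be an eigenvalue of $\Lambda$, and write $x=(y,z)$ with $z\in\mathbb R$. Take

$$H=\operatorname{diag}(\Lambda,\lambda),\quad\gamma_1=\frac1\theta,\quad\gamma_2=2-\frac1\theta,\quad c_1=\Big(0,\frac1{\lambda\gamma_1}\Big),\quad c_2=\Big(0,-\frac1{\lambda\gamma_2}\Big).$$

Then $\gamma_1/\gamma_2=1/(1-2\delta)\le1+4\delta\le1+\varepsilon$. The point $x^*=0$ is regular, with $\omega_i=\gamma_i/2$. So $\bar\gamma=1$, $A=H$, $\Pi(y,z)=(y,0)$, and $\theta$ has the meaning given in Section 1.

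Start from $x^0=-s(\Lambda^{-1}r^0,0)$ and let $s\downarrow0$. By Lemma 1.1, $v(s\xi)/s\to-\Pi H\xi$ locally uniformly in $\xi$. The coefficients in (1.2) are continuous and homogeneous of degree zero in the vectors involved. Their denominators do not degenerate, since (1.1) and (1.2) give $\|d^k\|\ge\|v^k\|$. By induction, for each $k<K$,

$$x^k/s\to(-\Lambda^{-1}r^k,0),\qquad v^k/s\to(r^k,0),\qquad d^k/s\to(p^k,0).$$

Since $\varrho^k>\tau$ for $k<K$, at least $K$ iterations are needed for all small $s$.

The functions $\tilde F_i=2F_i/\gamma_i$ both have Hessian $2H$. For small $s$, $\|\nabla\tilde F_i(x^0)\|_\infty=2/\gamma_i>1$, so (0.2) turns $\tilde F_i$ into $F_i$. $\square$

We call $(\Lambda,r^0)$ a *$(T,R)$-cycle*, where $0<R<1$, if $\Lambda$ is diagonal and

$$b_k>0\ \text{ and }\ \|r^k\|\ge\|r^0\|\quad(0<k<T),\qquad b_T<0,\qquad|r_i^T|=R|r_i^0|\quad\text{for all }i.$$

The iteration then restarts with $p^T=r^T$. It commutes with multiplication by scalars and with sign changes of coordinates. Hence its coefficients have period $T$, and

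$$\|r^k\|\ge R^{k/T}\|r^0\|\qquad\text{for all }k.\tag{2.3}$$

The first cycle exists for every truncated rule.

**Lemma 2.2.** *Let $\Phi$ be a truncated rule, $0<\delta\le0.1$ and $0.9\le R<1$. There is a $(2,R)$-cycle in $\mathbb R^3$ with $\operatorname{cond}\Lambda\le5/(\delta^2(1-R))$.*

*Proof.* Put $\alpha=\delta^2/4$. For $t\in[1/(2\delta),2/\delta]$, define

$$\beta=\Phi(\delta+\theta t,t)\in[0,t],\qquad D(\lambda)=1+\beta-\lambda,\qquad P(\lambda)=1-\lambda-\alpha\lambda D(\lambda).$$

The convex quadratic $P$ satisfies $P(0)=1$, $P(1-R)\le R$ and $P(3)\le-2+6\alpha<-1$. Let $\lambda_1$ be the smaller root of $P=R$, and let $\lambda_2<3<\lambda_3$ be the roots of $P=-R$. They depend continuously on $t$. We have $\lambda_2+\lambda_3=1/\alpha+1+\beta$ and $1-R\le(1+\alpha(1+\beta))\lambda_1$. Since $1+t\le2.1/\delta$, it follows that

$$\frac{1-R}{1.06}\le\lambda_1\le0.1,\qquad\frac3{\delta^2}\le\lambda_3\le\frac{4.21}{\delta^2}.$$

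So $\Lambda=\operatorname{diag}(\lambda_1,\lambda_2,\lambda_3)$ satisfies the stated bound.

Define $\mathcal L(q)=\sum_iw_iq(\lambda_i)$ by the conditions $\mathcal L(1)=1$, $\mathcal L(\lambda)=\theta$ and $\mathcal L(\lambda^2)=\theta(1+t)$. Then $\mathcal L(D)=\delta+\beta$ and $\mathcal L(\lambda D)=-\theta(t-\beta)$. For every polynomial $q$,

$$\mathcal L(Pq)=2Rw_1q(\lambda_1)-R\,\mathcal L(q).\tag{2.4}$$

Taking $q=1$ gives $2Rw_1=R+\delta+\alpha\theta(t-\beta)>0$. The weights $w_3$ and $w_2$ are positive because

$$\begin{aligned}\mathcal L((\lambda-\lambda_1)(\lambda-\lambda_2))&=\theta(1+t-\lambda_1-\lambda_2)+\lambda_1\lambda_2>0,\\ \mathcal L((\lambda-\lambda_1)(\lambda_3-\lambda))&=\lambda_3(\theta-\lambda_1)-\theta(1+t-\lambda_1)\ge0.8\lambda_3-(1+t)>0.\end{aligned}$$

Set $r_i^0=\sqrt{w_i}$. Then (2.1) gives $\alpha_0=1$, $b_1=t$, $\|r^1\|^2=\delta+\theta t>1$ and $p^1=D(\Lambda)r^0$. The second step size equals $\alpha$ iff $\Xi(t):=\alpha\mathcal L(\lambda D^2)-\theta(\delta+\theta t)$ vanishes. Using $\alpha\lambda D=1-\lambda-P$ and (2.4) with $q=D$, we find

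$$\Xi(t)=\delta\theta t-(R+\delta)(\theta-\lambda_1)-\alpha\theta(t-\beta)(1+\beta-\lambda_1).$$

At $t=1/(2\delta)$, we have $\Xi\le0.5-0.9\cdot0.8<0$. At $t=2/\delta$, we have $\Xi\ge\theta(2-1.1-\alpha(1+t)^2/4)>0$. By continuity, we can choose $t$ with $\Xi(t)=0$.

Then $r^2=P(\Lambda)r^0$, so $|r_i^2|=R|r_i^0|$. Finally, (2.4) with $q=\lambda D$ gives

$$\langle r^2,\Lambda p^1\rangle=2Rw_1\lambda_1D(\lambda_1)+R\theta(t-\beta)>0,$$

that is, $b_2<0$. $\square$

The sharp bound for PRP+ requires a cycle of length about $\delta^{-1/2}$. In it, the residual norm jumps up, stays constant for many steps, jumps up again, and then falls so far that (2.2) forces a restart.

**Lemma 2.3.** *Let $B\ge9$ be a multiple of $3$, let $T=B/3+2$, and let $0<R<1$. For some $\delta\in(0,2/B^2)$, PRP+ has a $(T,R)$-cycle in $\mathbb R^{2T}$ with $\operatorname{cond}\Lambda\le7B^2/(1-R)$.*

*Proof.* We prescribe the coefficients

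$$\beta_0=\beta_T=0,\qquad\beta_1=\beta_{T-1}=B,\qquad\beta_2=\dots=\beta_{T-2}=1,\qquad\alpha_k=1+\beta_{k+1},$$

and construct $(\Lambda,r^0)$ so that (2.1) reproduces them. Put $\nu=B/3$ and $\Gamma=\delta+\theta B$. Following (2.2), let $a_0=1$ and $a_k=(\delta+\theta\beta_k)a_{k-1}$ for $0<k<T$. Then $a_1=\dots=a_{T-2}=\Gamma$ and $a_{T-1}=\Gamma^2$.

For $0\le\delta\le2/B^2$ we have $\Gamma\ge B-1$, and $\delta\Gamma^2$ increases strictly from $0$ to a value above $1$. Let $\delta_0$ be the solution of $\delta\Gamma^2=R^2$ in this interval.

*Step 1: the eigenvalues.* Define polynomials in $\zeta$ by the following recurrences, for $0\le k<T$:

$$\begin{aligned}D_{-1}&=0,&D_0&=1,&D_{k+1}&=\alpha_k\zeta D_k-\beta_kD_{k-1},\\ E_T&=0,&E_{T-1}&=1,&E_{k-1}&=\alpha_k\zeta E_k-\beta_{k+1}E_{k+1}.\end{aligned}$$

Put $P=D_T$. The leading terms of $D_k$ and $E_k$ are $\alpha_0\cdots\alpha_{k-1}\zeta^k$ and $\alpha_{k+1}\cdots\alpha_{T-1}\zeta^{T-1-k}$. Each polynomial has the parity of its degree, and $E_k(1)=1$ for $k<T$. By the recurrences, the left side of

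$$D_{k+1}E_k-\beta_{k+1}D_kE_{k+1}=P\qquad(-1\le k<T)\tag{2.5}$$

does not depend on $k$. Taking $k=T-1$ proves (2.5), and taking $k=-1$ gives $E_{-1}=P$.

For $\zeta=\cos\phi$ with $0\le\phi\le\pi$, write $Z=\cos\phi+\mathrm iB\sin\phi=|Z|e^{\mathrm i\chi}$. Here $|Z|\ge1$, and $\chi$ increases from $0$ to $\pi$. The backward recurrence gives $E_{T-2-j}=\operatorname{Re}(Ze^{\mathrm ij\phi})$ for $0\le j\le\nu$. With $\Theta=\nu\phi+2\chi$, we obtain

$$E_0=|Z|\cos(\Theta-\chi),\qquad P=(1+B)\zeta E_0-BE_1=\operatorname{Re}(Z^2e^{\mathrm i\nu\phi})=|Z|^2\cos\Theta.\tag{2.6}$$

The angle $\Theta$ increases from $0$ to $T\pi$. On each of the $T$ intervals $j\pi<\Theta<(j+1)\pi$, the polynomial $P$ takes each of the values $R,0,-R$. Since $\deg P=T$, it takes each exactly once, and $P'$ has the sign $(-1)^j$ at these points. So $P^2-R^2$ has $2T$ simple roots $1>\zeta_1>\dots>\zeta_{2T}>-1$. Let $\Lambda=\operatorname{diag}(1-\zeta_i)$.

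All roots of $P$ are real and smaller than $\zeta_1$, so $P$ is convex on $[\zeta_1,1]$. Thus $1-R\le P'(1)(1-\zeta_1)$. Expanding (2.6) at $\phi=0$ gives

$$P'(1)=2+2B^2+4B\nu+\nu^2\le3.5B^2.$$

All eigenvalues of $\Lambda$ are less than $2$, so $\operatorname{cond}\Lambda\le7B^2/(1-R)$.

*Step 2: the weights.* With $a_{-1}=0$, define the odd polynomial

$$G_0=\theta\sum_{k=0}^{T-1}(a_k-\beta_ka_{k-1})E_{k-1}E_k=\theta\big[PE_0-\delta(B-1)(E_0E_1+\Gamma\zeta)\big].$$

Since $\theta(B-1)=\Gamma-1$, we have $G_0(1)=1-\delta\Gamma^2$. Set

$$G=G_0+\delta\Gamma^2-R^2,\qquad w_i=\frac{G(\zeta_i)}{2P(\zeta_i)P'(\zeta_i)},\qquad\mathcal M(q)=\sum_iw_iq(\zeta_i).$$

We claim that

$$\sum_i\frac{w_i}{1-\zeta_i}=1,\qquad\mathcal M(D_jD_{j+1})=0\ \ (j\le T-2),\qquad\mathcal M(D_j^2)=\frac{\theta a_j}{\alpha_j}\ \ (j\le T-1).\tag{2.7}$$

The first identity is the partial fraction expansion $G/(P^2-R^2)=\sum_iw_i/(\zeta-\zeta_i)$ at $\zeta=1$.

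For a rational function $g$, let $[g]$ be the coefficient of $\zeta^{-1}$ in its expansion at infinity. By the residue theorem, $\mathcal M(q)=[qG/(P^2-R^2)]$. If $\deg q\le2T-2$, replacing the denominator by $P^2$ and $G$ by $G_0$ changes the function by $O(\zeta^{-2})$. Hence $\mathcal M(q)=[qG_0/P^2]$ for such $q$, and the second identity follows by parity.

For the third, we show that, for $0\le j,k<T$,

$$\Big[\frac{D_j^2E_{k-1}E_k}{P^2}\Big]=\begin{cases}0,&j<k,\\ \beta_{k+1}\cdots\beta_j/\alpha_j,&j\ge k.\end{cases}\tag{2.8}$$

If $j<k$, the function is $O(\zeta^{-3})$. For $-1\le l\le j$, define $W_{l,j}$ by

$$\frac{D_jE_l}P=W_{l,j}+\beta_{l+1}\cdots\beta_j\frac{D_lE_j}P.\tag{2.9}$$

Then $W_{l,l}=0$, and $W_{l,l+1}=1$ by (2.5). The two recurrences give $W_{l,j+1}=\alpha_j\zeta W_{l,j}-\beta_jW_{l,j-1}$ for $j>l$. So, for $j>l$, $W_{l,j}$ is a polynomial with leading term $\alpha_{l+1}\cdots\alpha_{j-1}\zeta^{j-l-1}$. The fraction $D_lE_j/P$ has leading term $\zeta^{l-j-1}/(\alpha_l\cdots\alpha_j)$ for $l\ge0$, and vanishes for $l=-1$.

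Now let $j\ge k$, and multiply (2.9) for $l=k-1$ by (2.9) for $l=k$. Of the four products, one is a polynomial and two are $O(\zeta^{-3})$. The remaining one is $\beta_{k+1}\cdots\beta_jW_{k-1,j}D_kE_j/P$, and its leading term gives (2.8). Therefore

$$\mathcal M(D_j^2)=\frac\theta{\alpha_j}\sum_{k\le j}(a_k-\beta_ka_{k-1})\beta_{k+1}\cdots\beta_j=\frac{\theta a_j}{\alpha_j}.$$

*Step 3: the weights are positive for $\delta=\delta_0$.* In this case $G=G_0$. Both $G_0$ and $PP'$ are odd, so it suffices to consider a root $\zeta=\zeta_i\ge0$. Let $j\pi<\Theta<(j+1)\pi$ at this root, and put

$$X=(-1)^jE_0,\qquad\tilde P=(-1)^jP=\pm R,\qquad Y=B\sin\phi.$$

We must show that $G_0$ has the sign of $\tilde P$. By (2.6),

$$X=\frac{\zeta\tilde P}{|Z|^2}+Y\sqrt{1-\frac{R^2}{|Z|^4}},\tag{2.10}$$

$$\frac{G_0}\theta=\Big(1+\delta\frac{B-1}B\Big)\tilde PX-\delta(B-1)\zeta\Big(\frac{B+1}BX^2+\Gamma\Big).\tag{2.11}$$

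Suppose that $\tilde P=-R$. It is enough to show that $X>0$. By (2.10) and $|Z|^2=\zeta^2+Y^2$, this is equivalent to $Y|Z|>R$, so it holds if $Y\ge1$. If $Y<1$, then $\sin\phi<1/B$, which gives $\nu\phi<\pi/6$ and $\chi<\pi/3$. Thus $j=0$ and $X=|Z|\cos(\nu\phi+\chi)>0$.

Suppose that $\tilde P=R$. If $\zeta=0$, then $X>0$ and $G_0>0$. If $\zeta>0$, regard the right side of (2.11) as a concave quadratic $g(X)$. We have $g(0)<0$. Using $\zeta\le1$, $R^2=\delta\Gamma^2$ and $\theta(B-1)=\Gamma-1$, we get

$$g(\zeta R)\ge\zeta\big[R^2(1-\delta(B-1))-\delta\Gamma(B-1)\big]=\frac{\zeta\delta\Gamma}\theta(1-R^2)>0.$$

The product of the roots of $g$ is $\Gamma B/(B+1)$. Hence $g(X)>0$ whenever

$$\zeta R\le X\le\frac{\Gamma B}{(B+1)\zeta R}.$$

Both $Y^2$ and $1-R^2/|Z|^4$ are at least $1-|Z|^{-2}$. So (2.10) gives $X\ge\zeta R|Z|^{-2}+1-|Z|^{-2}\ge\zeta R$. It also gives

$$\zeta RX\le\zeta^2+\zeta Y\le1+\frac B2\le B-2\le\frac{\Gamma B}{B+1}.$$

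Thus all the weights are positive.

*Step 4: the cycle.* The roots $\zeta_i$ do not depend on $\delta$, and the weights are continuous in $\delta$. Fix $\delta\in(\delta_0,2/B^2)$ for which they are still positive. Set $r_i^0=\sqrt{w_i/(1-\zeta_i)}$. Then $\|r^0\|=1$, and $\langle q(I-\Lambda)r^0,\Lambda r^0\rangle=\mathcal M(q)$ for every polynomial $q$.

We show by induction that, for $k<T$,

$$p^k=D_k(I-\Lambda)r^0,\qquad r^k=(D_k-\beta_kD_{k-1})(I-\Lambda)r^0,\qquad\|r^k\|^2=a_k.$$

This is clear for $k=0$. If it holds for $k$, the third identity in (2.7) shows that the step size is $\alpha_k$. The forward recurrence then gives the formula for $r^{k+1}$. If $k\le T-2$, the second identity in (2.7) gives $b_{k+1}=\beta_{k+1}>0$, and hence the formula for $p^{k+1}$. Then (2.2) gives $\|r^{k+1}\|^2=a_{k+1}\ge1$.

At the last step, $r^T=P(I-\Lambda)r^0$, so $|r_i^T|=R|r_i^0|$. By (2.2), $\theta b_T=R^2/\Gamma^2-\delta<0$. $\square$

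## 3 Complexity analysis

We begin with the upper bounds. Fix $F\in\mathcal Q(\kappa,\varepsilon)$ and a regular point $x^*$, and return to the notation of Section 1. Let $\mu$ and $L$ be the extreme eigenvalues of $A$. Let $C$ be the pseudoinverse of $\Pi A\Pi$, whose nonzero eigenvalues lie in $[1/L,1/\mu]$. Put

$$f_k=\langle v^k,Cv^k\rangle,\qquad h_k=\langle v^k,Cd^k\rangle,\qquad\ell_k=\langle v^k,d^k\rangle .$$

**Lemma 3.1.** *Let $\Phi$ be a truncated rule and let $\eta>0$. If $x^0$ is close enough to $x^*$, then all iterates lie within distance $\eta$ of $x^*$, and $a_k\le2\kappa e^{-k/(2\kappa)}a_0$ for all $k$.*

*Proof.* We may take $\eta$ small. First consider steps up to which all iterates lie within distance $\eta$ of $x^*$. Constants in $O(\cdot)$ depend only on $F$ and $x^*$. If $\delta=0$, all error terms below vanish, because $\Pi(\cdot)$ is constant.

Since $0\le\beta_k\le\max\{b_k,0\}$,

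$$Q_k=\langle v^k,Av^k\rangle-\beta_k(2b_k-\beta_k)Q_{k-1}\le La_k.$$

By (1.1) and the exact line search, $\langle v^k,d^{k-1}\rangle\ge0$. With $\beta_0=0$, it follows that

$$\ell_k\ge a_k,\qquad a_k+\beta_k^2\|d^{k-1}\|^2\le\|d^k\|^2\le\kappa a_k,\qquad\frac1{2L}\le\alpha_k\le\frac1\mu.\tag{3.1}$$

In particular, $\beta_k\|d^{k-1}\|\le\sqrt{1-1/\kappa}\,\|d^k\|$. Lemma 1.1 gives $\|(I-\Pi)v^k\|=O(\eta)\|v^k\|$. Thus

$$\frac{\|(I-\Pi)d^k\|}{\|d^k\|}\le O(\eta)+\sqrt{1-1/\kappa}\,\frac{\|(I-\Pi)d^{k-1}\|}{\|d^{k-1}\|},$$

so this ratio is $O(\eta)$, uniformly in $k$. The derivative of $v$ is $-\Pi A+O(\eta)$. Therefore

$$v^{k+1}=v^k-\alpha_k\Pi A\Pi d^k+O(\eta\|v^k\|).\tag{3.2}$$

Hence $a_{k+1}=O(a_k)$ and $\beta_{k+1}=O(1)$. Taking inner products and using $\alpha_kQ_k=\theta a_k$, we obtain

$$\begin{aligned}\langle v^{k+1},d^k\rangle&=\ell_k-\theta a_k+O(\eta a_k),\\ \langle v^{k+1},Cd^k\rangle&=h_k-\alpha_k\|d^k\|^2+O(\eta a_k),\\ f_{k+1}&=f_k-\alpha_k(2\ell_k-a_k)-\delta\alpha_ka_k+O(\eta a_k).\end{aligned}\tag{3.3}$$

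For small $\eta$, the term $\delta\alpha_ka_k$ absorbs the last error, and

$$\frac{a_k}{2L}\le f_k\le\frac{a_k}\mu,\qquad f_{k+1}\le f_k-\alpha_k(2\ell_k-a_k).\tag{3.4}$$

By (3.1), $f_{k+1}\le(1-1/(2\kappa))f_k$, which gives the bound on $a_k$.

Finally, $\|x^{k+1}-x^k\|\le\sqrt{\kappa a_k}/\mu$. The total length of the steps, including the next one, is therefore $O(\|v^0\|)$. By induction, the iterates never leave the ball of radius $\eta$ if $x^0$ is close enough to $x^*$. $\square$

**Lemma 3.2.** *For PRP+ and $x^0$ close enough to $x^*$,*

$$a_N\le6\kappa\exp\Big(-\frac N{\sqrt{2\kappa+8\delta\kappa^2}}\Big)a_0\qquad\text{for all }N\ge0.$$

*Proof.* We may assume that $N\ge1$ and $a_N>0$. The derivation of (2.2), with (3.2) in place of the exact update, gives

$$a_{k+1}=(\delta+\theta b_{k+1}+O(\eta))a_k\le(2\delta+\beta_{k+1})a_k.\tag{3.5}$$

Define $M_0=1$ and $M_{k+1}=1+\beta_{k+1}M_k$. We claim that, for small $\eta$,

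$$h_k\ge M_kf_k,\qquad\|d^k\|^2\le M_k(2\ell_k-a_k).\tag{3.6}$$

Whenever (3.6) holds, the Cauchy-Schwarz inequality gives $M_k^2f_k^2\le h_k^2\le f_k\|d^k\|^2/\mu$. Together with (3.1), (3.4) and (3.6), this implies

$$M_k\le2\kappa,\qquad2\ell_k-a_k\ge\mu M_kf_k.\tag{3.7}$$

Both parts of (3.6) are equalities for $k=0$. Assume them for $k$, and write $\beta=\beta_{k+1}$. If $\beta=0$, they are equalities for $k+1$. If $\beta>0$, then $\beta=b_{k+1}$, and (3.3) gives

$$\begin{aligned}\frac{h_{k+1}-M_{k+1}f_{k+1}}\beta&=\langle v^{k+1},Cd^k\rangle-M_kf_{k+1}\\&=(h_k-M_kf_k)+\alpha_k\big(M_k(2\ell_k-a_k)-\|d^k\|^2\big)+\delta\alpha_kM_ka_k+O(\eta a_k).\end{aligned}$$

Similarly, expanding $d^{k+1}=v^{k+1}+\beta d^k$ and using (3.3) and (3.5), we get

$$\begin{aligned}\frac{M_{k+1}(2\ell_{k+1}-a_{k+1})-\|d^{k+1}\|^2}\beta&=M_k\big(a_{k+1}+2\beta\langle v^{k+1},d^k\rangle\big)-\beta\|d^k\|^2\\&\ge M_k\big(a_{k+1}-\beta(2\theta-1)a_k+O(\eta a_k)\big)\\&=M_k\big(\delta(1+\beta)+O(\eta)\big)a_k.\end{aligned}$$

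For $\delta>0$ and small $\eta$, both right sides are nonnegative, uniformly in $k$. For $\delta=0$, the errors vanish. This proves (3.6).

Let $S=\sum_{k<N}M_k$. By (3.1), (3.4) and (3.7), $f_{k+1}\le(1-M_k/(2\kappa))f_k$. Hence

$$a_N\le2\kappa\exp\Big(-\frac S{2\kappa}\Big)a_0.\tag{3.8}$$

On the other hand, (3.5) and $M_{k+1}\ge1$ give

$$\frac{a_{k+1}}{a_k}\le\frac{M_{k+1}}{M_k}\Big(1+\frac{2\delta M_k-1}{M_{k+1}}\Big)\le\frac{M_{k+1}}{M_k}\exp\Big(2\delta M_k-\frac1{M_{k+1}}\Big).$$

By the Cauchy-Schwarz inequality, $\sum_{k=1}^N1/M_k\ge N^2/S-1$. Since $M_N\le2\kappa$,

$$a_N\le6\kappa\exp\Big(2\delta S-\frac{N^2}S\Big)a_0.\tag{3.9}$$

The exponent in (3.8) decreases with $S$, and the one in (3.9) increases. They agree at $S=N/\sqrt{2\delta+1/(2\kappa)}$, where both equal $-N/\sqrt{2\kappa+8\delta\kappa^2}$. $\square$

We can now determine the order of the local complexity of PRP+.

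**Theorem 3.1.** *Let $\kappa\ge4$, $0\le\varepsilon\le1$ and $0<\tau\le1/\kappa$. For PRP+ with exact line search,*

$$\frac1{404}\big(\sqrt\kappa+\kappa\sqrt\varepsilon\big)\ln\frac1\tau\ \le\ N_{\mathrm{PRP+}}(\kappa,\varepsilon,\tau)\ \le\ 14\big(\sqrt\kappa+\kappa\sqrt\varepsilon\big)\ln\frac1\tau .$$

*If $\varepsilon\kappa\ge1200$, the lower bound $\kappa\sqrt\varepsilon\ln(1/\tau)/400$ is realized by one problem, independent of $\tau$, with two objectives and at most $6/\sqrt\varepsilon+5$ variables.*

*Proof.* We have $\sqrt{2\kappa+8\delta\kappa^2}\le3(\sqrt\kappa+\kappa\sqrt\varepsilon)$ and $\ln(6\kappa/\tau^2)\le4.3\ln(1/\tau)$. So Lemma 3.2 gives the upper bound.

The term $\sqrt\kappa$ in the lower bound is classical. Take $\delta=0$ and $\varrho=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. Let $J$ be the nilpotent shift $e_k\mapsto e_{k+1}$ in a sufficiently large dimension. Put $\Lambda=(I-\varrho J)(I-\varrho J)^\top$ and $r^0=e_0$. Then $\operatorname{cond}\Lambda\le\kappa$, and (2.1) gives $\alpha_k=1$, $b_{k+1}=\varrho^2$ and $r^k=\varrho^ke_k$ until the last coordinate is reached. Since $\ln(1/\varrho)\le4/\sqrt\kappa$, Lemma 2.1 yields

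$$N_{\mathrm{PRP+}}\ge\tfrac14\sqrt\kappa\ln(1/\tau).\tag{3.10}$$

Now let $\varepsilon\kappa\ge1200$. Choose $B=9\lceil1/(3\sqrt\varepsilon)\rceil$, so that $3/\sqrt\varepsilon\le B\le9/\sqrt\varepsilon$. Put $R=1-7B^2/\kappa\ge1/2$. Lemma 2.3 gives a cycle with $\operatorname{cond}\Lambda\le\kappa$ and $\delta<2/B^2<\varepsilon/4$. Moreover,

$$\frac{\ln(1/R)}T\le\frac{14B^2/\kappa}{B/3}\le\frac{400}{\kappa\sqrt\varepsilon}.\tag{3.11}$$

By (2.3) and Lemma 2.1, $N_{\mathrm{PRP+}}\ge\kappa\sqrt\varepsilon\ln(1/\tau)/400$. The number of variables is $2T+1\le6/\sqrt\varepsilon+5$.

If $\varepsilon\kappa<1200$, the same inequality follows from (3.10). Combining it with (3.10) gives the stated lower bound. $\square$

The next theorem shows that no truncated rule avoids the linear dependence on $\kappa$.

**Theorem 3.2.** *Let $0<\varepsilon\le1$, $\varepsilon^2\kappa\ge5000$ and $0<\tau\le1/\kappa$. For every truncated rule $\Phi$ with exact line search,*

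$$\frac{\varepsilon^2\kappa}{500}\ln\frac1\tau\ \le\ N_\Phi(\kappa,\varepsilon,\tau)\ \le\ 8\kappa\ln\frac1\tau .$$

*The lower bound is realized with two objectives and four variables. In particular, these bounds hold for Nhyb1, Nhyb2 and MVPRP+ with any $t_1,t_2,u>0$.*

*Proof.* The upper bound follows from Lemma 3.1 and $\ln(2\kappa/\tau^2)\le3.5\ln(1/\tau)$. For the lower bound, apply Lemma 2.2 with $\delta=\varepsilon/10$ and $R=1-500/(\varepsilon^2\kappa)$. Then $\operatorname{cond}\Lambda\le\kappa$ and $\frac12\ln(1/R)\le500/(\varepsilon^2\kappa)$. Now use (2.3), Lemma 2.1 and Remark 1.1. $\square$

**Corollary 3.1.** *For every $\kappa\ge1200$, there is a problem $\tilde F\in\mathcal Q(\kappa,0)$ with two objectives and 11 variables that has the following property. For every $0<\tau\le1/\kappa$, there are starting points from which PRP+ with exact line search*

*(i) reaches an efficient solution of $\tilde F$ in at most 10 iterations;*

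*(ii) needs at least $\kappa\ln(1/\tau)/400$ iterations to reach $\|v^k\|\le\tau\|v^0\|$ after the scaling (0.2).*

*The ratio of the two scaling factors is less than $1.06$.*

*Proof.* Take the example of Theorem 3.1 for $\varepsilon=1$, so that $B=9$ and $T=5$. Let $\tilde F$ and the starting points be those of Lemma 2.1. This gives (ii), and the ratio of the factors is $1/(1-2\delta)<81/77$.

For $\tilde F$ we have $\delta=0$, so (3.2) is exact and all directions lie in the range of $\Pi$. By Lemmas 1.2 and 3.1, the method is linear CG on this space of dimension 10. This gives (i). $\square$

So far the starting point may depend on $\tau$. For PRP+, the slow behavior also persists forever along a single sequence. We use the stable manifold theorem [21, Section 5] in the following form. Let a smooth map, not necessarily invertible, have a fixed point. Let $\mathcal E$ be the spectral subspace of its derivative there for the eigenvalues of modulus less than one. Then, in any neighborhood of the fixed point, there is a $C^1$ manifold through that point and tangent to $\mathcal E$ whose orbits stay in the neighborhood and converge to the fixed point.

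**Theorem 3.3.** *Let $0<\varepsilon\le1$ and $\varepsilon\kappa\ge1200$. For the two-objective problem of Theorem 3.1, there are starting points arbitrarily close to the regular point $x^*=0$ from which PRP+ with exact line search converges to $x^*$ and*

$$\lim_{k\to\infty}\|v^k\|^{1/k}\ge\exp\Big(-\frac{400}{\kappa\sqrt\varepsilon}\Big).$$

*Proof.* Write $x^0=(s\xi,z)$ with $\|\xi\|=1$, and let $\xi^0$ be the unit vector in the direction of $-\Lambda^{-1}r^0$. Near $0$, the map $v(y,z)$ is smooth and vanishes for $y=0$. Hence $v(sy,z)/s$ extends smoothly to $s=0$.

In the cycle, $b_1,\dots,b_{2T}$ are nonzero and $b_{2T}<0$. By (1.2), the quantities $y^k/s$, $z^k$, $v^k/s$ and $d^k/s$ for $k\le2T$ are therefore smooth functions of $(s,\xi,z)$ near $(0,\xi^0,0)$, and the method restarts at step $2T$. So $2T$ steps define a smooth map

$$\Psi(s,\xi,z)=\big(s\|\hat y\|,\ \hat y/\|\hat y\|,\ z^{2T}\big),\qquad\hat y=y^{2T}/s.$$

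At $(0,\xi^0,0)$ we have $\hat y=R^2\xi^0$. Thus this point is fixed, and $\mathrm ds\circ D\Psi=R^2\,\mathrm ds$ there. Since $R^2<1$, the functional $\mathrm ds$ vanishes on the spectral complement of $\mathcal E$, and hence does not vanish on $\mathcal E$. So the stable manifold contains points with $s>0$ arbitrarily close to the fixed point.

Along the orbit of such a point, $s_{j+1}/s_j\to R^2$. For $2Tj\le k<2T(j+1)$, the ratio $\|v^k\|/s_j$ lies between two positive constants. Therefore $\|v^k\|^{1/k}\to R^{1/T}$, and (3.11) completes the proof. $\square$

## 4 Conclusions

Near a regular point of a quadratic problem with proportional Hessians, the most curved objective shortens every exact step by the same factor. This alone raises the local complexity of PRP+ from order $\sqrt\kappa$ to the sharp order $\sqrt\kappa+\kappa\sqrt\varepsilon$. For fixed $\varepsilon>0$, every truncated rule has order $\kappa$. Since exact steps are admissible Wolfe steps when the sufficient decrease constant is at most $1/2$, no choice of $t_1,t_2,u$ can give Nhyb1, Nhyb2 or MVPRP+ an $o(\kappa)$ guarantee valid for all such steps.

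The upper bounds are local and require exact line search and proportional Hessians. For general truncated rules, we have not determined the sharp dependence on $\varepsilon$. The MVFR and MVCD methods, used alone, are not truncated rules and are not covered.

## 参考文献 (References)

[1] Fletcher, R., Reeves, C.M.: *Function minimization by conjugate gradients*. Comput. J. 7, 149-154 (1964)

[2] Polak, E., Ribière, G.: *Note sur la convergence de méthodes de directions conjuguées*. Rev. Française Informat. Recherche Opérationnelle 3(16), 35-43 (1969)

[3] Gilbert, J.C., Nocedal, J.: *Global convergence properties of conjugate gradient methods for optimization*. SIAM J. Optim. 2(1), 21-42 (1992)

[4] Touati-Ahmed, D., Storey, C.: *Efficient hybrid conjugate gradient techniques*. J. Optim. Theory Appl. 64(2), 379-397 (1990)

[5] Hestenes, M.R., Stiefel, E.: *Methods of conjugate gradients for solving linear systems*. J. Res. Natl. Bur. Stand. 49, 409-436 (1952)

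[6] Crowder, H., Wolfe, P.: *Linear convergence of the conjugate gradient method*. IBM J. Res. Dev. 16, 431-433 (1972)

[7] Powell, M.J.D.: *Some convergence properties of the conjugate gradient method*. Math. Program. 11, 42-49 (1976)

[8] Das Gupta, S., Freund, R.M., Sun, X.A., Taylor, A.: *Nonlinear conjugate gradient methods: worst-case convergence rates via computer-assisted analyses*. arXiv:2301.01530 (2023)

[9] Fliege, J., Svaiter, B.F.: *Steepest descent methods for multicriteria optimization*. Math. Methods Oper. Res. 51(3), 479-494 (2000)

[10] Lucambio Pérez, L.R., Prudente, L.F.: *Nonlinear conjugate gradient methods for vector optimization*. SIAM J. Optim. 28(3), 2690-2720 (2018)

[11] Gonçalves, M.L.N., Lima, F.S., Prudente, L.F.: *A study of Liu-Storey conjugate gradient methods for vector optimization*. Appl. Math. Comput. 425, 127099 (2022)

[12] Yahaya, J., Kumam, P.: *Efficient hybrid conjugate gradient techniques for vector optimization*. Results Control Optim. 14, 100348 (2024)

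[13] Luo, Y.X., Peng, W.G.: *Two novel hybrid conjugate gradient methods for nonconvex vector optimization*. Manuscript, Southwest University

[14] Lucambio Pérez, L.R., Prudente, L.F.: *On the Fletcher-Reeves and Dai-Yuan conjugate gradient methods for vector optimization*. arXiv:2611.37617 (2026)

[15] Fliege, J., Vaz, A.I.F., Vicente, L.N.: *Complexity of gradient descent for multiobjective optimization*. Optim. Methods Softw. 34(5), 949-959 (2019)

[16] Chen, J., Tang, L.P., Yang, X.M.: *A Barzilai-Borwein descent method for multiobjective optimization problems*. Eur. J. Oper. Res. 311(1), 196-209 (2023)

[17] He, C., Liu, Z.X.: *A new subspace minimization conjugate gradient method with an adaptive initial stepsize strategy for vector optimization*. arXiv:2612.05122 (2026)

[18] Akaike, H.: *On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method*. Ann. Inst. Statist. Math. 11, 1-16 (1959)

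[19] Forsythe, G.E.: *On the asymptotic directions of the s-dimensional optimum gradient method*. Numer. Math. 11, 57-76 (1968)

[20] Karimi, S., Vavasis, S.: *A single potential governing convergence of conjugate gradient, accelerated gradient and geometric descent*. arXiv:1712.09498 (2017)

[21] Hirsch, M.W., Pugh, C.C., Shub, M.: *Invariant Manifolds*. Lecture Notes in Mathematics 583. Springer, Berlin (1977)
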